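# Noncrossing Single-Index Quantile Regression Under Log-Concave Designs: A Phase Transition at $p\asymp\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, noncrossing constraints leave the limit distribution of quantile regression estimators unchanged, although they improve accuracy in simulations. We determine when noncrossing carries first-order information. We consider a fixed number of quantile levels, each with its own smooth link and index. The $p$ covariates are standardized and log-concave with known support, adjacent curves have overlapping ranges, the conditional density is bounded above and, near the quantiles, below, and $n^{1/3+\epsilon}\le p\le n^{1-\epsilon}$. For an explicit matrix $A$, separate fitting has maximal excess check risk asymptotic to $\operatorname{tr}(A)\,p/(2n)$. This is minimax if $p=o(\sqrt n)$ and the support has at most exponential volume, as it does for every uniform convex design. If $p/\sqrt n\to\infty$, the trace in the minimax risk is replaced by the largest eigenvalue, exactly as if all levels were known to share one index. In that regime we also prove that constrained check-loss minimization is asymptotically equivalent to composite quantile regression, for linear models and for models with a common dense index and ordered links, when the conditional density is Lipschitz near the quantiles.

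**Keywords:** Composite quantile regression; Crossing quantile curves; Log-concave design; Minimax risk; Single-index model

## 1. Introduction

Quantile regression (Koenker 2005) describes how covariates $X\in\mathbb R^p$ act on the whole distribution of a response $Y$. Its single-index version,

$$Q_Y(\tau\mid x)=g_\tau(x^\top\gamma_\tau),\tag{1.1}$$

lets both the unknown link $g_\tau$ and the index $\gamma_\tau$ change with the level $\tau$; see Wu et al. (2010) and Kong and Xia (2012).

Curves fitted one level at a time may cross. Remedies include location-scale restrictions (He 1997), stepwise constraints (Wu and Liu 2009) and rearrangement (Chernozhukov et al. 2010). Bondell et al. (2010) fitted all levels jointly under a noncrossing constraint, and Jiang and Yu (2023) did so for model (1.1). Both articles conclude that, for fixed $p$, the constrained and unconstrained estimators have the same limit distribution. Both also report that the noncrossing estimator is more accurate in simulations, which in Jiang and Yu (2023) include $p=100$ and $n=1000$. This leaves a basic question: does the fact that quantile curves do not cross carry statistical information, and if so, how much?

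The closest earlier results concern linear models. Bondell et al. (2010) noted that noncrossing on all of $\mathbb R^p$ forces equal slopes, and Yang and Tokdar (2017) parameterized noncrossing planes on convex domains. Szendrei et al. (2024) observed that on a cube the constraint has the form of a fused lasso, and that tightening it with a tuning parameter leads to the composite quantile regression (CQR) of Zou and Yuan (2008). Sign constraints are also known to regularize least squares (Slawski and Hein 2013). Rates for quantile regression with growing $p$ appear in He and Shao (2000), Belloni et al. (2019) and, under linear restrictions, Jacobson et al. (2026). We know of no earlier result that identifies when noncrossing changes the minimax risk.

Under the conditions of Section 2.1, this article makes three contributions.

i. For every log-concave design, noncrossing forces the indices to be multiples of one vector, up to a set of small entropy. The links need not be monotone.

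ii. We find the exact asymptotic minimax risk. It is governed by the trace of a matrix when $p\ll\sqrt n$ and the support has at most exponential volume, and by its largest eigenvalue when $p\gg\sqrt n$. The threshold has no logarithmic factor and does not depend on the shape of the support. For suitable levels and weights, the ratio of the two risks is proportional to the number of levels.

iii. When $p\gg\sqrt n$, the ordinary constrained fit has, in probability, at most four times the minimax risk. In linear models, and in models with a common dense index, it is equivalent to CQR under the further conditions of Section 3, with no tightening of the constraint.

Section 2 gives the structural and minimax results, and Section 3 the link with CQR. Section 4 evaluates the constants, and Section 5 concludes. Proofs are in the supplementary material.

## 2. Noncrossing Single-Index Quantile Regression

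### 2.1. The Model

Fix $q\ge2$ levels $0<\tau_1<\dots<\tau_q<1$, weights $w_k>0$, numbers $b_k>0$ and a constant $L\ge1$. Let $\mathcal G(L)$ be the set of functions $g$ on $\mathbb R$ such that $|g(0)|\le L$, $|g'|\le L$ and $g'$ is $L$-Lipschitz. Let $\mathcal F(L)$ be the set of $Q=(Q_1,\dots,Q_q)$ with

$$Q_k(x)=g_k(x^\top\gamma_k),\qquad g_k\in\mathcal G(L),\quad|\gamma_k|=1.$$

We observe $n$ independent copies of $(X,Y)$, whose law may depend on $n$.

**Condition 1.** $X$ has a log-concave density on $\mathbb R^p$ with support $D$, mean zero and identity covariance.

**Condition 2.** For every $x\in D$, the conditional $\tau_k$-quantile of $Y$ is $Q^0_k(x)=g_k^0(x^\top\gamma_k^0)$, where $Q^0\in\mathcal F(L)$. The conditional density satisfies $f(y\mid x)\le L$ everywhere, and $f(y\mid x)\ge b_k$ for $|y-Q_k^0(x)|\le1/L$.

**Condition 3.** For each $k<q$ there is a number $y_k$ such that the events $\{Q^0_k(X)\ge y_k+1/L\}$ and $\{Q^0_{k+1}(X)\le y_k-1/L\}$ each have probability at least $1/L$.

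**Condition 4.** $n^{1/3+\epsilon}\le p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.

**Remark 2.1.** Model (1.1) is affine invariant, so the moment requirements in Condition 1 are a normalization. We treat this normalization, $D$ and $L$ as known. Condition 3 says that no constant separates two adjacent curves. Curves separated by a constant cannot cross whatever their indices are, so some such condition is needed. Condition 4 makes the cost of estimating the links negligible. Condition 2 keeps adjacent true curves at least $(\tau_{k+1}-\tau_k)/L$ apart, so none of the gains below comes from curves that touch.

Write $\mathbb P_n$ for the sample mean, $P$ for integration over a new observation, and $\|\cdot\|_2$ for the $L_2(P)$ norm. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the loss and the excess risk are

$$\ell_Q=\sum_{k=1}^qw_k\,\rho_{\tau_k}\{Y-Q_k(X)\},\qquad\mathcal E(Q)=P(\ell_Q-\ell_{Q^0}).$$

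The *separate fit* $\bar Q$ minimizes $\mathbb P_n\ell_Q$ over $\mathcal F(2L)$, which amounts to fitting each level alone. We call $Q$ *noncrossing* if $Q_1\le\dots\le Q_q$ on $D$.

### 2.2. What Noncrossing Implies About the Indices

Let $D^\circ=\{d:d^\top x\le1\text{ for all }x\in D\}$ and $K=D^\circ-D^\circ$. When $D$ is a cube centered at the origin, $K$ is an $\ell_1$ ball.

**Theorem 2.1.** Under Condition 1, there is a constant $M=M(L,q)\ge1$ with the following property. If $Q\in\mathcal F(2L)$ is noncrossing and satisfies Condition 3 with $2L$ in place of $L$, then for some $\lambda\in\Lambda=\{1\}\times[-M,M]^{q-1}$,

$$\gamma_k-\lambda_k\gamma_1\in MK,\qquad k=1,\dots,q.\tag{2.1}$$

Moreover, $K$ can be covered by $C^p$ Euclidean balls of radius $p^{-1/2}$, where $C$ is universal.

An index estimated on its own has an error of length about $(p/n)^{1/2}$. Theorem 2.1 says that the room for differences between indices has effective radius at most of order $p^{-1/2}$. The two lengths match when $p\asymp\sqrt n$.

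### 2.3. The Minimax Risk

For a given design, let $\mathcal P$ be the set of laws satisfying Conditions 2 and 3. Let $\mathcal P_c\subset\mathcal P$ consist of those with a common index $\gamma_1^0=\dots=\gamma_q^0$. Write $R_n(\mathcal P)=\inf_{Q_n}\sup_{\mathcal P}E\,\mathcal E(Q_n)$, the infimum being over all estimators. Define

$$T_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l,\qquad A_{kl}=\Big(\frac{w_kw_l}{b_kb_l}\Big)^{1/2}T_{kl},$$

and let $\|A\|$ be the largest eigenvalue of $A$.

**Theorem 2.2.** Assume Conditions 1 and 4, and let $L$ exceed a constant that depends only on the $\tau_k$, $w_k$ and $b_k$.

(a) If $p^2/n\to0$ and $\operatorname{vol}(D)^{1/p}$ is bounded, then
$$R_n(\mathcal P)\sim\operatorname{tr}(A)\,\frac p{2n}.$$

(b) If $p^2/n\to\infty$, then
$$R_n(\mathcal P)\sim\|A\|\,\frac p{2n}.$$

(c) Throughout the range of Condition 4,
$$\sup_{\mathcal P}E\,\mathcal E(\bar Q)\sim\operatorname{tr}(A)\,\frac p{2n},\qquad R_n(\mathcal P_c)\sim\|A\|\,\frac p{2n}.$$

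The noncrossing estimator $\tilde Q$ of Section 2.4 attains the risks in both (a) and (b).

Below the threshold, no use of noncrossing improves on separate fitting in the worst case. Above it, letting the index depend on the level costs nothing to first order, and separate fitting is not minimax.

**Remark 2.2.** The volume condition holds when $X$ is uniform on any convex body, because the Gaussian law maximizes entropy and hence $\operatorname{vol}(D)\le(2\pi e)^{p/2}$. It cannot simply be dropped. For Gaussian $X$ we have $K=\{0\}$, so $\mathcal P=\mathcal P_c$.

### 2.4. The Algorithm

**Step 0.** Set aside $\lfloor n/\log n\rfloor$ observations. Compute the separate fit on the others, and call its indices $\bar\gamma_k$.

**Step 1.** For each $\lambda$ in a grid of mesh $1/n$ in $\Lambda$, minimize the loss on the same observations over $Q\in\mathcal F(2L)$, subject to

$$\gamma_k^\top\bar\gamma_k\ge\tfrac12,\qquad\operatorname{dist}(\gamma_k-\lambda_k\gamma_1,MK)\le(p/n)^{3/4},\qquad k=1,\dots,q.\tag{2.2}$$

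Discard values of $\lambda$ for which (2.2) is infeasible.

**Step 2.** Among the fits from Steps 0 and 1, choose the one with the smallest loss on the observations set aside.

**Step 3.** At each $x$, replace the $q$ fitted values by their isotonic regression with weights $w_k$. The result is $\tilde Q$.

Step 3 guarantees noncrossing. At points where it acts, it need not preserve the single-index form.

## 3. Noncrossing Estimation as Composite Quantile Regression

### 3.1. The Method

Now consider the estimator that simply imposes the constraint:

$$\hat Q=\arg\min\{\mathbb P_n\ell_Q:\ Q\in\mathcal F(2L)\text{ is noncrossing}\}.\tag{3.1}$$

This is the joint criterion of Jiang and Yu (2023, eq. 2.4), except that the links are fitted by minimization instead of kernel smoothing. We compare it with a composite estimator $Q^c$ in two cases.

**Case I (common dense index).** All $\gamma^0_k$ equal $\gamma^0$, the links satisfy $g^0_1\le\dots\le g^0_q$ on $\mathbb R$, and $(n/p)^{1/2}\operatorname{dist}(\gamma^0,aK)\to\infty$ for every fixed $a$. Here $Q^c$ minimizes $\mathbb P_n\ell_Q$ over the members of $\mathcal F(2L)$ with a common index.

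**Case II (linear model).** $Q_k^0(x)=\alpha^0_k+x^\top\beta^0_k$, where the slopes may differ, and (3.1) is restricted to affine links. This is the estimator of Bondell et al. (2010) with bounded coefficients. Here $Q^c$ is an oracle. It minimizes $\mathbb P_n\ell_Q$ over the affine members of $\mathcal F(2L)$ that have the true slope differences $\beta_k^0-\beta_1^0$.

For the uniform design on a cube, Case I includes $\gamma^0=p^{-1/2}(1,\dots,1)^\top$ and excludes indices of bounded $\ell_1$ norm.

### 3.2. Asymptotic Properties

**Theorem 3.1.** Under Conditions 1–4, if $p^2/n\to\infty$, then
$$\mathcal E(\hat Q)\le\{4+o_P(1)\}\,\|A\|\,\frac p{2n}.$$

**Condition 5.** For all $k$ and $x\in D$, $f(\cdot\mid x)$ is $L$-Lipschitz within distance $1/L$ of $Q_k^0(x)$.

**Theorem 3.2.** Assume Conditions 1–5 and $p^2/n\to\infty$. In Cases I and II, for every $k$,
$$\|\hat Q_k-Q_k^c\|_2^2=o_P(p/n).$$
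Suppose in addition that $Y=g(X^\top\gamma^0)+\varepsilon$ with $\varepsilon$ independent of $X$, and let $f_k$ be the density of $\varepsilon$ at its $\tau_k$-quantile. Then, in probability,

$$\frac np\|\hat Q_k-Q_k^0\|_2^2\to\frac{w^\top Tw}{(\sum_lw_lf_l)^2},\qquad\frac np\|\bar Q_k-Q_k^0\|_2^2\to\frac{\tau_k(1-\tau_k)}{f_k^2}.\tag{3.2}$$

Thus the fixed-dimensional equivalence between constrained and separate fitting fails when $p\gg\sqrt n$.

## 4. Numerical Examples

The following values come from the limit formulas, not from simulations.

**Example 1.** Let $\tau_k=k/(q+1)$ and $w_k=b_k$. Then $A=T$, whose inverse is $q+1$ times the second-difference matrix, and

$$\operatorname{tr}(A)=\frac{q(q+2)}{6(q+1)},\qquad\|A\|=\Big\{4(q+1)\sin^2\frac{\pi}{2q+2}\Big\}^{-1}.$$

Across the threshold, the minimax constant is multiplied by $0.68$ for $q=3$ and by $0.62$ for $q=9$. The factor tends to $6/\pi^2$ as $q\to\infty$.

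**Example 2.** Let $w_k=b_k/\{\tau_k(1-\tau_k)\}$, so that all levels contribute equally under separate fitting. Then $A_{kl}=\exp(-|s_k-s_l|/2)$, where $s_k=\log\{\tau_k/(1-\tau_k)\}$. If the $s_k$ are at least $\delta$ apart, bounding row sums gives

$$\operatorname{tr}(A)=q,\qquad\|A\|\le\coth(\delta/4).$$

So $q$ curves cost $qp$ parameters below the threshold and a bounded multiple of $p$ above it. By Theorem 3.1, the constrained fit (3.1) also achieves a gain of order $q$.

**Example 3.** For standard normal errors, the nine deciles and equal weights, the limits in (3.2) are:

| $\tau$ | 0.1, 0.9 | 0.2, 0.8 | 0.3, 0.7 | 0.4, 0.6 | 0.5 |
|---|---|---|---|---|---|
| Separate | 2.92 | 2.04 | 1.74 | 1.61 | 1.57 |
| Noncrossing | 1.07 | 1.07 | 1.07 | 1.07 | 1.07 |

## 5. Conclusion

Under our conditions, noncrossing becomes a first-order source of information once $p$ is large relative to $\sqrt n$. In the minimax sense, it is then worth as much as knowing that all levels share one index.

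The results concern a fixed number of levels and global minimizers. Outside the linear case these solve nonconvex problems, and we make no claim about computation or about stepwise kernel implementations. The critical window $p\asymp\sqrt n$ remains open, as does the exact behavior of (3.1) for sparse indices.

## Supplementary Material: Proofs

### S.1. Preliminaries

Put $r=(p/n)^{1/2}$ and $\bar r=r\log^2n$. By Condition 4, any positive power of $\bar r$ absorbs any power of $\log n$. Constants $c,C>0$ do not depend on $n$, $p$ or the law in $\mathcal P$, and deterministic $o(\cdot)$ terms are uniform over $\mathcal P$. Let $\mathbb B$ be the Euclidean unit ball, $N(S,a)$ the number of balls of radius $a$ needed to cover $S$, and $\|\cdot\|_{\psi_1}$ the subexponential norm.

We use the following published results, in which $X$ satisfies Condition 1.

**(F1)** Marginals of $X$ are log-concave. For a unit vector $v$, the variable $v^\top X$ has density at most 1, satisfies $\|v^\top X\|_{\psi_1}\le C$, and is positive with probability at least $1/e$ (Lovász and Vempala 2007). Two-dimensional marginals satisfy the Poincaré inequality with a universal constant (Bobkov 1999).

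**(F2)** The density of $X$ is at most $C^p$. This is the slicing theorem of Klartag and Lehec (2025), combined with the fact that a centered log-concave density is at most $e^p$ times its value at zero (Fradelizi 1997).

**(F3)** If $\varphi$ is a centered log-concave density, $\psi\ge0$, and $\varphi(x)\psi(y)\le e^{-x^\top y}$ for all $x,y$, then $\int\psi\le(2\pi)^p$ (Artstein-Avidan et al. 2004).

**(F4)** If $n\ge Cp$, then $\mathbb P_nXX^\top\preceq2I$ with probability at least $1-e^{-c\sqrt p}$ (Adamczak et al. 2010).

We also use two forms of Bernstein's inequality. Take at most $e^H$ functions $m$ with $\|m\|_{\psi_1}\le a$, where $\log n\le H\le n$. With probability $1-O(n^{-2})$, all of them satisfy

$$|(\mathbb P_n-P)m|\le C\|m\|_2\sqrt{H/n}+CaH(\log n)/n.\tag{S.1}$$

The required moment bound, $P|m|^j\le j!\,(Ca\log n)^{j-2}(\|m\|_2^2+a^2n^{-2})$, follows by splitting at $|m|=Ca\log n$.

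Call $W$ a *regular average* if it is the mean of $n$ independent, identically distributed, centered vectors whose unit projections have $\psi_1$ norm at most $C$. For at most $e^H$ vectors $s$ of length at most $\rho$, with $1\le H\le n$,

$$E\max_s(s^\top W)^2\le C\rho^2H/n,\qquad E|W|^2\le Cr^2.\tag{S.2}$$

### S.2. Geometry

**Proof of Theorem 2.1.** Fix $k<q$, and put $U=X^\top\gamma_k$, $V=X^\top\gamma_{k+1}$ and $a=1/(6L)$. The event $g_k(U)>y_k$ has probability at least $3a$. So there is a $u$ with $g_k(u)>y_k$ and $P(U\le u)\in[a,1-a]$. Likewise there is a $v$ with $g_{k+1}(v)<y_k$ and $P(V\le v)\in[a,1-a]$. Chebyshev's inequality gives $|u|,|v|\le C$.

By noncrossing, $(u,v)$ is not in the convex set $\{(x^\top\gamma_k,x^\top\gamma_{k+1}):x\in D\}$. Hence there are $\alpha,\beta$ with $\max(|\alpha|,|\beta|)=1$ and

$$\alpha(x^\top\gamma_k-u)+\beta(x^\top\gamma_{k+1}-v)\le0\qquad(x\in D).\tag{S.3}$$

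If $|\alpha|=1$, the density bound in (F1) gives

$$a^2/4\le P\{\alpha(U-u)\}_+\le|\beta|\,P|V-v|\le C|\beta|.$$

So $|\beta|\ge c$ in all cases. By (S.3), $\alpha\gamma_k+\beta\gamma_{k+1}\in CD^\circ$, and therefore $\gamma_{k+1}+(\alpha/\beta)\gamma_k\in CK$. Since $K$ is symmetric and convex, induction on $k$ gives (2.1).

The covering bound is a polar form of a known consequence of slicing, namely that isotropic position is an $M$-position (see Bizeul and Klartag 2025). We give a direct proof. For $d\in D^\circ$, (F1) gives $1\ge P(d^\top X)_+=P|d^\top X|/2\ge|d|/8$.

Let $X'$ be $X$ conditioned on $|X|\le2\sqrt p$, an event of probability at least $3/4$. Its mean $\mu$ satisfies $|\mu|\le4/3$. By (F2), the centered log-concave density $\varphi$ of $X'-\mu$ is at most $C^p$. If $x$ is in its support and $y\in\Theta:=pD^\circ+\sqrt p\,\mathbb B$, then $x^\top y\le Cp$. Applying (F3) to $\psi=e^{-Cp}I_\Theta$ gives $\operatorname{vol}(\Theta)\le C^p$.

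Since $\operatorname{vol}(\sqrt p\,\mathbb B)\ge1$, comparing volumes of disjoint balls gives $N(D^\circ,p^{-1/2}/2)\le C^p$. Taking differences of the centers covers $K$. ∎

The next lemma is used on both sides of the threshold.

**Lemma 1.** Let $S\subset\mathbb R^p$ be symmetric and convex with $N(S,a)\le C^p$. Suppose that $p\to\infty$, $p\le n$ and $\rho/a\to\infty$. Then every regular average $W$ satisfies
$$E\sup_{s\in S\cap\rho\mathbb B}(s^\top W)^2=o(\rho^2r^2).$$

*Proof.* Fix $\delta\in(0,1)$, put $t=\delta/8$, and let $\mathcal N$ be a maximal $\delta\rho$-separated subset of $S\cap\rho\mathbb B$. Let $J$ be the largest integer with $t^J\rho\ge a$, so that $J\to\infty$.

The points $\frac12\sum_{j=0}^{J-1}t^js_j$ with $s_j\in\mathcal N$ lie in $S$. If two sequences first differ at position $j$, the corresponding points are at distance at least

$$\tfrac12t^j\rho\{\delta-2t/(1-t)\}>2t^J\rho\ge2a.$$

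Hence $|\mathcal N|^J\le C^p$ and $\log|\mathcal N|=o(p)$. By (S.2), the expectation is at most $o(\rho^2r^2)+C\delta^2\rho^2r^2$. Let $\delta\to0$. ∎

### S.3. Expansion of the Criterion

Conditions 1–4 are in force. Put $U_k=X^\top\gamma_k^0$ and $\dot g_k=(g_k^0)'(U_k)$. For $Q\in\mathcal F(2L)$, change the signs of the indices and of the links' arguments, if necessary, so that $\gamma_k^\top\gamma_k^0\ge0$. Then write

$$\Delta_k=Q_k(X)-Q_k^0(X),\qquad e_k=\gamma_k-\gamma_k^0,\qquad h_k=(g_k-g_k^0)(U_k),\qquad m_Q=\ell_Q-\ell_{Q^0}.$$

Let $\mathcal U=\{Q\in\mathcal F(2L):\max_k\|\Delta_k\|_2\le\bar r\}$. We have

$$\mathcal E(Q)=\sum_kw_kP\phi_k(\Delta_k),\qquad\phi_k(t)=\int_0^t\{F(Q^0_k(X)+s\mid X)-\tau_k\}\,ds.$$

Each $\phi_k$ is convex, with $\phi_k(0)=\phi_k'(0)=0$ and $\phi_k''\le L$. On $[-1/L,1/L]$ it satisfies $\phi_k''\ge b_k$.

**Lemma 2.** For $Q\in\mathcal F(2L)$ and each $k$:

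(i) $P[\Delta_k^2;|\Delta_k|>a]\asymp P[\phi_k(\Delta_k);|\Delta_k|>a]$ uniformly in $a\in[0,1]$. In particular, $\mathcal E(Q)\asymp\sum_k\|\Delta_k\|_2^2\le C$.

(ii) $|e_k|\le C\|\Delta_k\|_2$, and $cI\preceq P\dot g_k^2XX^\top\preceq CI$.

(iii) If $|e_k|+\|h_k\|_2\le C\bar r$, as holds on $\mathcal U$, then $\|\Delta_k-\dot g_kX^\top e_k-h_k\|_2\le C\bar r^{7/6}$.

*Proof.* Drop $k$, and project $X$ on a plane containing $\gamma$ and $\gamma^0$. The projection has a log-concave density $f_2\le C$, and $\Delta$ is a $3L$-Lipschitz function of it.

(i) Let $G=(|\Delta|-1)_+$. The Poincaré inequality gives $\operatorname{var}G\le CP(|\Delta|>1)$. Cauchy–Schwarz gives the same bound for $(PG)^2$, because $PG^2\le C$. Thus $P[\Delta^2;|\Delta|>1]\le CP(|\Delta|>1)$. Combine this with $c\min(t^2,1)\le\phi(t)\le Lt^2/2$.

(ii) By Condition 3 and noncrossing, there is a $y$ such that both events $\{\pm(g^0(U)-y)\ge1/L\}$ have probability at least $1/L$. Consider the convex set $\Omega=\{f_2\ge c_1\}\cap R\mathbb B$ in the plane. Let $\Omega_\delta$ be the convex set of centers of discs of radius $\delta$ contained in $\Omega$. Its complement has probability at most $2/R^2+\pi R^2c_1+CR\delta$, which is below $1/L$ for suitable constants $R,c_1,\delta$.

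So $\Omega_\delta$ meets both events. By the mean value theorem, it contains a point at which $|\dot g|\ge1/(LR)$. On a disc of radius $c$ around that point, $f_2\ge c$, $|\dot g|\ge c$, and $\dot g$ has constant sign.

Inscribe in this disc a square with one side parallel to $\gamma$. On each segment orthogonal to $\gamma$, the function $Q$ is constant, while $Q^0$ is monotone with absolute slope at least $c\sin\angle(\gamma,\gamma^0)\ge c|e|/\sqrt2$. Hence $|\Delta|\ge c|e|$ on half of the square, which gives the first claim. Also $P(|\dot g|\ge c)\ge c$, and the density bound in (F1) then gives the second.

(iii) On $\mathcal U$ the hypothesis follows from (ii) and $|\Delta-h|\le2L|X^\top e|$. Regard $h$ as a function on $\mathbb R$, and let $I_0$ be the interval on which the density of $U$ is at least $\bar r$. Splitting at $|U|=\bar r^{-1/3}$ gives $P(U\notin I_0)\le3\bar r^{2/3}$, so $I_0$ has length at least $1/2$.

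We have $\int_{I_0}h^2\le C\bar r$. Since $h$ is Lipschitz, $\sup_{I_0}|h|\le C\bar r^{1/3}$. Since $h'$ is Lipschitz, difference quotients with step $\bar r^{1/6}$ give $\sup_{I_0}|h'|\le C\bar r^{1/6}$. Thus $\|h'(U)\|_4\le C\bar r^{1/6}$. The remainder is at most $|h'(U)||X^\top e|+L|X^\top e|^2$, and (F1) finishes the proof. ∎

Define

$$\varepsilon_k=Y-Q_k^0(X),\qquad\xi_k=\tau_k-I(\varepsilon_k<0),\qquad Z_k=\mathbb P_n\xi_k\dot g_kX.$$

Put $Z(e)=\sum_kw_kZ_k^\top e_k$ and $|Z|=\max_k|Z_k|$. Given $X$, the vector $\xi$ has mean zero and covariance $T$. Each $Z_k$ is a regular average.

**Lemma 3.** The following hold with probability $1-O(n^{-2})$, both for the full criterion and for each level alone.

(i) Every $Q\in\mathcal F(2L)$ with $\mathbb P_nm_Q\le0$ satisfies $\max_k\|\Delta_k\|_2\le\bar r/2$.

(ii) Uniformly on $\mathcal U$, $\ \mathbb P_nm_Q=\mathcal E(Q)-Z(e)+o(r^2)$.

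*Proof.* Put $\delta_n=r^2/\log n$. Place $O(\delta_n^{-1/2}\log n)$ nodes in $[-1/\delta_n,1/\delta_n]$, with spacing of order $\delta_n^{1/2}(1+|u|)$ near $u$. Record the values of a link at the nodes, rounded to multiples of $\delta_n$. Two links in $\mathcal G(2L)$ with the same record differ by at most $C\delta_n(1+u^2)$ on $\mathbb R$. By Condition 4, the logarithm of the number of records is at most

$$C\delta_n^{-1/2}\log^2n\le H_1:=pn^{-\epsilon}.$$

Adding a $\delta_n$-net of the sphere gives a net for links and indices together, of log-cardinality at most $H_2=Cp\log n$. A net of a subclass may be taken inside that subclass. By (F4), passing to a net point changes each empirical mean, expectation and $L_2$ norm below by $O(\delta_n)=o(r^2)$.

(i) Apply (S.1) with $H_2$ and use Lemma 2(i). This gives $|(\mathbb P_n-P)m_Q|\le\mathcal E(Q)/2+Cr^2\log^2n$ on $\mathcal F(2L)$, and the claim follows.

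(ii) Drop $k$, and write

$$\rho_\tau(\varepsilon-\Delta)-\rho_\tau(\varepsilon)=-\xi\dot gX^\top e+m_1+m_2,\qquad m_1=\rho_\tau(\varepsilon-h)-\rho_\tau(\varepsilon).$$

The term $m_1$ depends only on the link, with $\|m_1\|_2\le C\bar r$ and $\|m_1\|_{\psi_1}\le C$. So (S.1) with $H_1$ gives $(\mathbb P_n-P)m_1=o(r^2)$. Next,

$$|m_2|\le2L|X^\top e|\,I(|\varepsilon|\le|\Delta|+|h|)+|\Delta-h-\dot gX^\top e|\le C|X^\top e|.$$

Hence $\|m_2\|_{\psi_1}\le C\bar r$. The bound $f\le L$ and Lemma 2(iii) give $\|m_2\|_2\le C\bar r^{7/6}$. So (S.1) with $H_2$ gives $(\mathbb P_n-P)m_2=o(r^2)$. ∎

We now show that above the threshold only one combination of $Z_1,\dots,Z_q$ matters. Fix functions $\omega_k(x)\in[b_k,L]$, and equip $q$-tuples of functions with the inner product $\langle\Delta,\Delta'\rangle=\sum_kw_kP\omega_k\Delta_k\Delta_k'$ and its norm $\|\cdot\|$. For a nonrandom $\lambda\in\Lambda$, set

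$$S_k=P\omega_k\dot g_k^2XX^\top,\qquad S_\lambda=\sum_kw_k\lambda_k^2S_k,\qquad z=S_\lambda^{-1}\sum_kw_k\lambda_kZ_k,\qquad\zeta_\lambda=(\lambda_k\dot g_kX^\top z)_{k\le q}.$$

Since $\lambda_1=1$, Lemma 2(ii) gives $cI\preceq S_\lambda\preceq CI$. By the definition of $A$,

$$\Sigma_\lambda:=P\Big[\sum_{k,l}T_{kl}w_kw_l\lambda_k\lambda_l\dot g_k\dot g_l\,XX^\top\Big]\preceq\|A\|\,S_\lambda.$$

Moreover, $\|\zeta_\lambda\|^2=|S_\lambda^{1/2}z|^2$ is the squared length of a regular average. Expanding the square gives

$$E\|\zeta_\lambda\|^2=\frac{\operatorname{tr}(S_\lambda^{-1}\Sigma_\lambda)}n\le\|A\|r^2,\qquad\operatorname{var}\|\zeta_\lambda\|^2\le C\Big(\frac{p^2}{n^3}+\frac p{n^2}\Big)=o(r^4).\tag{S.4}$$

Say that $Q$ *has loading* $\lambda'\in\Lambda$ if $\operatorname{dist}(\gamma_k-\lambda'_k\gamma_1,MK)\le r^{3/2}$ for all $k$. Put $\Delta_k^\flat=\Delta_kI(|\Delta_k|\le\bar r^{1/2})$.

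**Lemma 4.** Let $p^2/n\to\infty$ and let $\lambda\in\Lambda$ be nonrandom. There is a random variable $\eta$ with $E\eta^2=o(r^2)$ such that every $Q\in\mathcal U$ with a loading $\lambda'$ satisfies

$$|Z(e)-\langle\zeta_\lambda,\Delta^\flat\rangle|\le(\eta+C|\lambda'-\lambda||Z|)\{r+\mathcal E(Q)^{1/2}\}.$$

The lemma remains true if $M$ is enlarged. The condition $p^2/n\to\infty$ is unnecessary for a single level, or when $Q$ and $Q^0$ each have a common index and $\lambda=\lambda'=(1,\dots,1)$.

*Proof.* Put $V_k=\dot g_kX^\top e_k+h_k$ and $Z_k'=Z_k-\lambda_kS_kz$. Both $z$ and $Z'_k$ are regular averages, and $\sum_kw_k\lambda_kZ_k'=0$. Therefore

$$Z(e)-\langle\zeta_\lambda,V\rangle=\sum_kw_kZ_k'^\top(e_k-\lambda_ke_1)-\sum_kw_k\lambda_k\,z^\top P[\omega_k\dot g_kh_kX].\tag{S.5}$$

Let $K^*=2MK+[-2M,2M]\gamma_1^0$. Subtracting (2.1) for $Q^0$ from the loading relation for $Q$ gives

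$$e_k-\lambda_ke_1=s_k+(\lambda_k'-\lambda_k)e_1+O(r^{3/2}),\qquad s_k\in K^*,$$

and $|s_k|\le C\{r+\mathcal E(Q)^{1/2}\}$ by Lemma 2. Theorem 2.1 gives $N(K^*,Cp^{-1/2})\le C^p$, and $r\sqrt p\to\infty$. So by Lemma 1,

$$\Xi=\max_k\sup_{s\in K^*\cap r\mathbb B}|Z_k'^\top s|\quad\text{satisfies}\quad E\,\Xi^2=o(r^4).$$

By convexity, $|Z_k'^\top s_k|\le\Xi(1+|s_k|/r)$. This bounds the first sum in (S.5) as required. In the two special cases that sum vanishes.

The vectors $P[\omega_k\dot g_kh_kX]$ have length at most $C\bar r$, and they admit a $C\delta_n$-net of log-cardinality at most $H_1$. By (S.2), the supremum of the second sum has root mean square at most $C(\bar r\sqrt{H_1/n}+\delta_nr)=o(r^2)$.

Finally, $P(|\Delta_k|>\bar r^{1/2})\le\bar r$. Lemma 2(iii) and Hölder's inequality then give $|\langle\zeta_\lambda,V-\Delta^\flat\rangle|\le C|z|(\bar r^{7/6}+\bar r^{5/4})$, whose root mean square is $o(r^2)$. ∎

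### S.4. Upper Bounds in Theorem 2.2

Take $\omega_k=b_k$ and work on the event of Lemma 3. Its complement contributes $O(n^{-2})$ to the risk. The training sample has size $n\{1-o(1)\}$, so we do not distinguish its size from $n$.

*Step 1 of the algorithm.* Let $p^2/n\to\infty$. For each of the $2^q$ choices of signs for the true indices, fix a vector given by Theorem 2.1 and a nearest grid point $\lambda$. By Lemmas 2 and 3, one choice satisfies $|\bar\gamma_k-\gamma_k^0|\le C\bar r$ for all $k$, and we use it. This choice is random. It is harmless, because we may add the $2^q$ variables $\eta$, and (S.4) bounds the expected maximum of the $2^q$ values of $\|\zeta_\lambda\|^2$ by $\{\|A\|+o(1)\}r^2$.

The truth satisfies (2.2) for this $\lambda$. The corresponding fit $Q$ therefore has $\|\Delta_k\|_2\le\bar r/2$. The first constraint in (2.2) ensures that its indices are close to $\gamma_k^0$ rather than $-\gamma^0_k$, so $Q$ has loading $\lambda$.

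Fix $t\in(0,1)$. Let $Q^t$ have links $(1-t)g^0_k+tg_k$ and indices

$$\frac{\gamma_k^0+te_k}{|\gamma_k^0+te_k|}=\gamma_k^0+te_k+O(\bar r^2).$$

It satisfies (2.2) for large $n$, since $(1-t)/n+tr^{3/2}+C\bar r^2\le r^{3/2}$. By Lemma 2(iii), $\|Q^t_k-Q^0_k-t\Delta_k\|_2\le C\bar r^{7/6}$, so $Q^t\in\mathcal U$. The bounds on $\phi_k''$ give

$$\mathcal E(Q^t)\le t\,\mathcal E(Q)-\tfrac12t(1-t)\|\Delta^\flat\|^2+o(r^2).$$

Insert this and Lemma 3(ii) into $\mathbb P_nm_Q\le\mathbb P_nm_{Q^t}$, divide by $1-t$, and apply Lemma 4. For some $\eta'$ with $E\eta'^2=o(r^2)$,

$$\mathcal E(Q)\le\langle\zeta_\lambda,\Delta^\flat\rangle-\frac t2\|\Delta^\flat\|^2+\eta'\{r+\mathcal E(Q)^{1/2}\}\le\frac{\|\zeta_\lambda\|^2}{2t}+\eta'\{r+\mathcal E(Q)^{1/2}\}.$$

Take expectations, use Cauchy–Schwarz, and let $n\to\infty$ and then $t\to1$. This gives $E\,\mathcal E(Q)\le\{\|A\|+o(1)\}r^2/2$.

*Separate and common-index fits.* The same argument applies, without (2.2) and for all $p$ in Condition 4, to the two special cases of Lemma 4. At the single level $k$ it gives $\{A_{kk}+o(1)\}r^2/2$, and summing gives the upper bound for $\bar Q$. For the common-index minimizer under $\mathcal P_c$ it gives $\{\|A\|+o(1)\}r^2/2$.

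*Step 2.* Condition on the training data. There are at most $n^C$ candidates. By (S.1) and Lemma 2(i), with probability $1-o(1/n)$ the validation mean of each $m_Q$ is within $\mathcal E(Q)/\log n+C(\log n)^3/n$ of $\mathcal E(Q)$. The selected fit thus has excess risk at most $1+o(1)$ times that of the best candidate, plus $o(r^2)$.

*Step 3.* Isotonization does not increase $\ell_Q$ at any $(x,y)$; see Fakoor et al. (2023) for equal weights. Indeed, $\rho_\tau(y-a)=\tau(y-a)+(a-y)_+$. Pooling two adjacent violating blocks to their weighted mean does not increase $\sum_kw_k(a_k-y)_+$, by Jensen's inequality. It increases $\sum_kw_k\tau_ka_k$, because it moves weighted mass to higher levels. ∎

### S.5. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Since $Q^0$ is feasible, $\hat Q\in\mathcal U$ with probability tending to one. By Chebyshev's inequality it then satisfies Condition 3 with $2L$, so Theorem 2.1 gives it a loading $\hat\lambda$.

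Take $\omega_k=b_k$, so that $\|\Delta^\flat\|^2\le2\mathcal E(\hat Q)$. Apply Lemma 4 at each point of a fixed grid of mesh $\delta$ in $\Lambda$. From $\mathbb P_nm_{\hat Q}\le0$, Lemma 3(ii) and (S.4),

$$\mathcal E(\hat Q)\le r\{2\|A\|\,\mathcal E(\hat Q)\}^{1/2}+\{o_P(r)+C\delta|Z|\}\{r+\mathcal E(\hat Q)^{1/2}\}.$$

Since $|Z|=O_P(r)$ and $\delta$ is arbitrary, $\mathcal E(\hat Q)\le\{2\|A\|+o_P(1)\}r^2$. ∎

**Proof of Theorem 3.2.** Take $\omega_k(x)=f(Q_k^0(x)\mid x)$. Let $Q$ minimize the loss over a subclass of $\mathcal F(2L)$ containing $Q^0$. Lemmas 2 and 3 give $\mathcal E(Q)\le C|Z|\mathcal E(Q)^{1/2}+o(r^2)$. Hence $\mathcal E(Q)=O_P(r^2)$ and $|e_k|=O_P(r)$.

Suppose that $Q$ has loading $\lambda+o_P(1)$ for a nonrandom $\lambda$. Suppose also that, with probability tending to one, the subclass contains a $Q^*$ with loading $\lambda+o_P(1)$ and $\|Q^*-Q^0-\zeta_\lambda\|=o_P(r)$. We claim that

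$$\|Q-Q^0-\zeta_\lambda\|=o_P(r).\tag{S.6}$$

By Condition 5 and Lemmas 3 and 4, the criterion $\mathbb P_nm$ at either $Q$ or $Q^*$ equals

$$\tfrac12\|\Delta^\flat-\zeta_\lambda\|^2+\sum_kw_kP[\phi_k(\Delta_k);|\Delta_k|>\bar r^{1/2}]-\tfrac12\|\zeta_\lambda\|^2+o_P(r^2).$$

By Lemma 2(i), the second term is of the same order as $\|\Delta-\Delta^\flat\|^2$. For $Q^*$ the first two terms are $o_P(r^2)$, by Hölder's inequality and $\|\zeta_{\lambda,k}\|_4=O_P(r)$. Since $Q$ is a minimizer, they are $o_P(r^2)$ for $Q$ too. This proves (S.6).

*Case I.* By (2.1) and $|e_k|=O_P(r)$, the loading of $\hat Q$ satisfies $\operatorname{dist}\{(1-\hat\lambda_k)\gamma^0,MK\}=O_P(r)$. On the event $|1-\hat\lambda_k|\ge\delta$, this gives $\operatorname{dist}(\gamma^0,MK/\delta)=O_P(r)$, so that event has vanishing probability. Thus both $\hat Q$ and $Q^c$ have loading $(1,\dots,1)+o_P(1)$.

Take $Q_k^*(x)=g_k^0\{x^\top(\gamma^0+z)\}$. With probability tending to one it lies in both classes, and it differs from $Q^0+\zeta_\lambda$ by $O(|z|^2)$ in norm.

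*Case II.* Write $\gamma_k=\beta_k/|\beta_k|$. Lemma 2(ii) gives $|\beta^0_k|\ge c$, and $|\beta_k-\beta^0_k|\le\|\Delta_k\|_2$. In both classes $\beta_1-\beta_k\in4LD^\circ$, by noncrossing of the fit or of the truth. After enlarging $M$, both estimators have loading $|\beta_1|/|\beta_k|=\lambda_k+o_P(1)$, where $\lambda_k=|\beta_1^0|/|\beta_k^0|$.

The components of $\zeta_\lambda$ all equal $|\beta^0_1|X^\top z$. So $Q^*=Q^0+\zeta_\lambda$ lies in both classes with probability tending to one.

In both cases (S.6) holds for $\hat Q$ and $Q^c$ with the same $\zeta_\lambda$, which proves the first assertion. In the location model, the components of $\zeta_\lambda$ are equal,

$$\Sigma_\lambda=\frac{w^\top Tw}{\sum_lw_lf_l}\,S_\lambda,\qquad\|\zeta_\lambda\|^2=\Big(\sum_lw_lf_l\Big)\|\zeta_{\lambda,k}\|_2^2.$$

So (S.4) gives the first limit in (3.2). The argument for one level, with $Q_k^*(x)=g_k^0\{x^\top(\gamma_k^0+z)\}$, gives the second. ∎

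The one-level argument needs neither $p^2/n\to\infty$ nor Cases I and II. If the conditional density equals $b_k$ within $1/L$ of each $Q^0_k(x)$, it gives $\mathcal E(\bar Q)=\{\operatorname{tr}A+o_P(1)\}r^2/2$. The law $F_{Q^0(x)}$ below, with $\delta=0$, has this property. This completes the statement about $\bar Q$ in Theorem 2.2(c).

### S.6. Lower Bounds in Theorem 2.2

Let $u_1,\dots,u_q$ be orthonormal eigenvectors of $A$, with eigenvalues $\mu_1\ge\dots\ge\mu_q>0$. The entries of $A$ are positive, so we may take $u_{1k}>0$ for all $k$. Let $J=\{1,\dots,q\}$ for part (a), and $J=\{1\}$ for parts (b) and (c). We prove the asymptotic lower bound $\frac12r^2\sum_{j\in J}\mu_j$.

*The quantile curves.* Put

$$\nu_k=u_{1k}/\sqrt{w_kb_k},\qquad\alpha_1=0,\qquad\alpha_{k+1}=\alpha_k+\max(\nu_k,\nu_{k+1}).$$

Let $g(t)=\tanh(Rt)$, with $R$ so large that $g(0.05)(\nu_k+\nu_{k+1})>\max(\nu_k,\nu_{k+1})$ for all $k<q$. Fix a unit vector $\gamma$, and set

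$$S=P\,g'(X^\top\gamma)^2XX^\top,\qquad\Psi=g'(X^\top\gamma)S^{-1/2}X.$$

Then $cI\preceq S\preceq CI$ and $P\Psi\Psi^\top=I$. For $\theta=(\theta_j)_{j\in J}$ define

$$Q_k^\theta(x)=\alpha_k+\nu_k\,g\Big\{x^\top\Big(\gamma+u_{1k}^{-1}S^{-1/2}\sum_{j\in J}u_{jk}\theta_j\Big)\Big\}.$$

In this section $Q^0$ denotes the curves at $\theta=0$. Each $\theta_j$ ranges over a closed convex set $\mathcal C\subset\mathbb R^p$, chosen as follows.

- For $J=\{1\}$, take $\mathcal C=\bar r\mathbb B$. The index is then common to all levels, and adjacent curves are at least $\min_k\nu_k$ apart.
- For part (a), take $\mathcal C=\bar r\mathbb B\cap c_0\bar D^\circ$, where $\bar D=S^{-1/2}(D-D)$. Then $|x^\top S^{-1/2}\theta_j|\le c_0$ on $D$. For a small constant $c_0$, adjacent curves remain at least $\min_k\nu_k/2$ apart on $D$.

By (F1), for large $n$ each index variable exceeds $0.05$ with probability at least $1/4$, and likewise falls below $-0.05$. The choice of $R$ therefore gives Condition 3 for large $L$.

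*The conditional laws.* Fix a small $\delta>0$ and put $b_k'=(1+\delta)b_k$. For a vector $a$ with successive gaps at least $\min_k\nu_k/2$, let $F_a$ be the distribution with $\tau_k$-quantile $a_k$ whose density

- equals $b_k'$ on $[a_k-\kappa_0,a_k+\kappa_0]$;
- is constant on each intervening interval and on a unit interval at each end;
- vanishes elsewhere.

For a small $\kappa_0$ not depending on $\delta$, these densities exist and are uniformly bounded.

Set $\tau_0=0$ and $\tau_{q+1}=1$. Let $s_k$ be the trapezoidal function that equals 1 on $[\tau_k-\delta,\tau_k+\delta]$ and 0 outside $(\tau_{k-1}+\delta,\tau_{k+1}-\delta)$. As $\delta\to0$, the matrix $(\int_0^1s_k's_l')$ tends to the tridiagonal matrix $T^{-1}$.

Let $\Delta_k^\theta$ be $Q_k^\theta-Q_k^0$ clipped to $[-\kappa,\kappa]$, and define

$$H_{\theta,x}(v)=v-\sum_kb_k'\Delta_k^\theta(x)s_k(v),\qquad0\le v\le1.$$

Choose the constant $\kappa\le\min\{\kappa_0/2,\,1/(2L),\,\delta/\max_kb'_k\}$ so small that $|H_{\theta,x}'-1|\le\delta/2$. Let $P'_\theta$ have conditional distribution function $H_{\theta,x}\circ F_{Q^0(x)}$.

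At $y=Q_k^0(x)+\Delta_k^\theta(x)$ we have $F_{Q^0(x)}(y)=\tau_k+b_k'\Delta_k^\theta(x)$, which $H_{\theta,x}$ maps to $\tau_k$. So $y$ is the $\tau_k$-quantile. Within $\kappa_0/2$ of it, the density is at least $(1+\delta)(1-\delta/2)b_k\ge b_k$.

Let $P_\theta$ agree with $P_\theta'$ at those $x$ where no clipping occurs, and have conditional law $F_{Q^\theta(x)}$ elsewhere. Its quantile curves are $Q^\theta$. For $L$ above a constant independent of $\delta$, we have $P_\theta\in\mathcal P$, and $P_\theta\in\mathcal P_c$ when $J=\{1\}$. By (F1), clipping has probability at most $Ce^{-c\kappa/\bar r}$. So the total variation distance between samples from $P_\theta$ and $P'_\theta$ is $o(r^2)$.

*Reduction to estimating $\theta$.* Given an estimator $Q_n$, let $\hat\Delta_k$ be $Q_{n,k}-Q_k^0$ clipped to $[-\kappa,\kappa]$. Since $\phi_k(t)\ge\frac12b_k\min(t^2,L^{-2})$, under $P_\theta$ we have

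$$2\mathcal E(Q_n)\ge\sum_kw_kb_k\|\hat\Delta_k-\Delta_k^\theta\|_2^2.$$

Taylor's formula gives $\sqrt{w_kb_k}\,\Delta_k^\theta=\Psi^\top\sum_{j\in J}u_{jk}\theta_j+O(\bar r^2)$ in $L_2$. Put $\hat\theta_j=\sum_ku_{jk}\sqrt{w_kb_k}\,P[\Psi\hat\Delta_k]$. By Bessel's inequality,

$$\{2\mathcal E(Q_n)\}^{1/2}\ge\Big(\sum_{j\in J}|\hat\theta_j-\theta_j|^2\Big)^{1/2}-O(\bar r^2).\tag{S.7}$$

The $\hat\theta_j$ and $\theta_j$ are bounded. We may therefore compute their mean squared error under $P_\theta'$, at a cost of $o(r^2)$.

*The prior.* Let $\Pi$ be the Euclidean projection onto $\mathcal C$, and put $\sigma=1/(\delta\sqrt n)$. Take $\theta_j=\Pi(\sigma G_j)$, with independent standard Gaussian vectors $G_j$. We claim that

$$E\operatorname{dist}^2(G,\mathcal C/\sigma)=o(p).\tag{S.8}$$

For $J=\{1\}$ this is clear, because $\bar r/\sigma\gg\sqrt p$.

For part (a), let $D'=D\cap2\sqrt p\,\mathbb B$, which has volume at least $c^p$ by (F2). If points $x\in D$ are more than $4\sqrt p$ apart, the sets $(x+D')/2\subset D$ are disjoint. The volume condition thus gives $N(D,4\sqrt p)\le C^p$, and hence $N(\bar D,C\sqrt p)\le C^p$.

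The event $|G|>2\sqrt p$ contributes $o(p)$ to (S.8), so suppose $|G|\le2\sqrt p$. Let $G'$ be the projection of $G$ onto $(c_0/\sigma)\bar D^\circ$. Then $|G'|\le|G|$, so $G'\in\mathcal C/\sigma$. If $G'\ne G$, the unit vector $v$ along $G-G'$ satisfies

$$|G-G'|=v^\top G-(c_0/\sigma)\|v\|_{\bar D},$$

where $\|\cdot\|_{\bar D}$ is the norm with unit ball $\bar D$. It follows that $\rho v\in\bar D\cap\rho\mathbb B$ for $\rho=c_0/(2\sigma\sqrt p)$, and that

$$|G-G'|\le\rho^{-1}\sup_{s\in\bar D\cap\rho\mathbb B}s^\top G.$$

Since $\rho/\sqrt p\asymp\sqrt n/p\to\infty$, Lemma 1 with $W=G/\sqrt n$ proves (S.8). Gaussian integration by parts and Cauchy–Schwarz now give

$$E(\operatorname{div}\Pi)(\sigma G)=\sigma^{-1}E\,G^\top\Pi(\sigma G)=p-o(p).\tag{S.9}$$

*The information bound.* We apply the van Trees argument (Gill and Levit 1995) to $t=\sigma G_j$, holding the other $G_{j'}$ fixed. The likelihood ratio of $P'_\theta$ to $P'_0$ is bounded, bounded away from zero, and Lipschitz in $t$. Let $\pi$ be the joint density of $t$ and the data. Integration by parts gives

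$$E[\{\hat\theta_j-\Pi(t)\}^\top\nabla_t\log\pi]=E\operatorname{div}\Pi(t).$$

The score of one observation is $-\sum_kb_k's_k'(v)\nabla_t\Delta^\theta_k(X)/H'_{\theta,X}(v)$, where $v=F_{Q^0(X)}(Y)$. It has mean zero because $\int s_k'=0$. Let $I_j$ be its expected squared length. Since $\Pi$ is 1-Lipschitz,

$$I_j\le\frac1{1-\delta/2}\,P\int_0^1\Big|\sum_kb_k's_k'(v)\nabla_{\theta_j}\Delta_k^\theta\Big|^2dv.$$

Uniformly in $\theta$, the gradient $\nabla_{\theta_j}\Delta^\theta_k$ differs from $u_{jk}(w_kb_k)^{-1/2}\Psi$ by $o(\sqrt p)$ in $L_2$. Also $P|\Psi|^2=p$, and

$$\sum_{k,l}\Big(\frac{b_kb_l}{w_kw_l}\Big)^{1/2}(T^{-1})_{kl}\,u_{jk}u_{jl}=u_j^\top A^{-1}u_j=\mu_j^{-1}.$$

Hence $I_j\le p\{\mu_j^{-1}+d(\delta)+o(1)\}$, where $d(\delta)\to0$ as $\delta\to0$. The prior score has expected squared length $p/\sigma^2=np\delta^2$. Cauchy–Schwarz and (S.9) yield

$$E|\hat\theta_j-\theta_j|^2\ge\frac{\{p-o(p)\}^2}{np\{\mu_j^{-1}+d(\delta)+\delta^2+o(1)\}}.$$

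Sum over $j\in J$, use (S.7), and let $n\to\infty$ and then $\delta\to0$. Together with Sections S.4 and S.5, this proves Theorem 2.2. ∎

## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. (2010), "Quantitative Estimates of the Convergence of the Empirical Covariance Matrix in Log-Concave Ensembles," *Journal of the American Mathematical Society*, 23, 535–561.

Artstein-Avidan, S., Klartag, B., and Milman, V. (2004), "The Santaló Point of a Function, and a Functional Form of the Santaló Inequality," *Mathematika*, 51, 33–48.

Belloni, A., Chernozhukov, V., Chetverikov, D., and Fernández-Val, I. (2019), "Conditional Quantile Processes Based on Series or Many Regressors," *Journal of Econometrics*, 213, 4–29.

Bizeul, P., and Klartag, B. (2025), "Distances Between Non-Symmetric Convex Bodies: Optimal Bounds up to Polylog," arXiv:2510.20511.

Bobkov, S. (1999), "Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures," *Annals of Probability*, 27, 1903–1921.

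Bondell, H., Reich, B., and Wang, H. (2010), "Noncrossing Quantile Regression Curve Estimation," *Biometrika*, 97, 825–838.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Fakoor, R., Kim, T., Mueller, J., Smola, A., and Tibshirani, R. J. (2023), "Flexible Model Aggregation for Quantile Regression," *Journal of Machine Learning Research*, 24.

Fradelizi, M. (1997), "Sections of Convex Bodies Through Their Centroid," *Archiv der Mathematik*, 69, 515–522.

Gill, R., and Levit, B. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

He, X. (1997), "Quantile Curves Without Crossing," *The American Statistician*, 51, 186–192.

He, X., and Shao, Q.-M. (2000), "On Parameters of Increasing Dimensions," *Journal of Multivariate Analysis*, 73, 120–135.

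Jacobson, T., Ham, D., and Sherwood, B. (2026), "Global Inference for High Dimensional Quantile Regression With Heterogeneity," arXiv:2610.14347.

Jiang, R., and Yu, K. (2023), "No-Crossing Single-Index Quantile Regression Curve Estimation," *Journal of Business & Economic Statistics*, 41, 309–320.

Klartag, B., and Lehec, J. (2025), "Affirmative Resolution of Bourgain's Slicing Problem Using Guan's Bound," *Geometric and Functional Analysis*, 35; arXiv:2412.15044.

Koenker, R. (2005), *Quantile Regression*, Cambridge University Press.

Kong, E., and Xia, Y. (2012), "A Single-Index Quantile Regression Model and Its Estimation," *Econometric Theory*, 28, 730–768.

Lovász, L., and Vempala, S. (2007), "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures & Algorithms*, 30, 307–358.

Slawski, M., and Hein, M. (2013), "Non-Negative Least Squares for High-Dimensional Linear Models: Consistency and Sparse Recovery Without Regularization," *Electronic Journal of Statistics*, 7, 3004–3056.

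Szendrei, T., Bhattacharjee, A., and Schaffer, M. (2024), "Fused LASSO as Non-Crossing Quantile Regression," arXiv:2403.14036.

Wu, T., Yu, K., and Yu, Y. (2010), "Single-Index Quantile Regression," *Journal of Multivariate Analysis*, 101, 1607–1621.

Wu, Y., and Liu, Y. (2009), "Stepwise Multiple Quantile Regression Estimation Using Non-Crossing Constraints," *Statistics and Its Interface*, 2, 299–310.

Yang, Y., and Tokdar, S. (2017), "Joint Estimation of Quantile Planes Over Arbitrary Predictor Spaces," *Journal of the American Statistical Association*, 112, 1107–1120.

Zou, H., and Yuan, M. (2008), "Composite Quantile Regression and the Oracle Model Selection Theory," *Annals of Statistics*, 36, 1108–1126.
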